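# An undamped Weiszfeld algorithm for the Fermat-Weber location problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Weiszfeld's algorithm lands on a data point, the standard remedies shorten the next step so that the cost decreases. We show that, for three or more data points, it is enough to leave that point out of the weighted average. The cost may then increase, but the iterates converge to a solution from every start. This holds under closed convex constraints, and for smooth increasing costs that are convex in the distance and concave in its square. No larger step factor works for all data. For noncollinear data whose solution is not a data point, one may also leave out every data point within a sufficiently small distance of the iterate.

## 1. Introduction and main results

This paper asks whether the damping in the modified Weiszfeld algorithm of Vardi and Zhang (2001) is needed for its convergence, and shows that it is not. Section 2 contains the proofs. Section 3 treats numerical tolerances and nonconvex costs.

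**The location problem:** Fix $m\ge 3$ distinct data points $\mathbf x_1,\dots,\mathbf x_m$ in $\mathbb R^d$ and put $d_i(\mathbf y)\equiv\|\mathbf y-\mathbf x_i\|$, with the Euclidean norm. Let $\Omega\subset\mathbb R^d$ be nonempty, closed and convex, and let $P$ be the nearest-point projection onto $\Omega$. A point of $\Omega$ is *optimal* if it minimizes over $\Omega$ the cost

$$C(\mathbf y)\equiv\sum_{i=1}^m\eta_i(d_i(\mathbf y)).\tag{1}$$

Our assumptions on the $\eta_i$ are those of the general convergence theorem of Vardi and Zhang (2001, Sect. 3):

$$\eta_i\in C^1[0,\infty),\quad \eta_i(0)=0,\quad \phi_i(t)\equiv\eta_i'(t)/t\ \text{ is positive and nonincreasing for } t>0,\tag{2}$$

$$\eta_i\ \text{ is convex}.\tag{3}$$

The monotonicity of $\phi_i$ says that $\eta_i(\sqrt t)$ is concave. All powers $\eta_i(t)=\alpha_it^{p_i}$ with $\alpha_i>0$ and $1\le p_i\le2$ qualify. The Fermat-Weber problem is the case $\eta_i(t)=\alpha_it$, $\Omega=\mathbb R^d$. Optimal points always exist. For noncollinear data $C$ is strictly convex, and we write $\mathbf M$ for the unique optimal point.

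**Damped steps at the data points:** For all $\mathbf y\in\mathbb R^d$ let

$$\widetilde T(\mathbf y)\equiv\frac{\sum_{\mathbf x_i\ne\mathbf y}\phi_i(d_i(\mathbf y))\,\mathbf x_i}{\sum_{\mathbf x_i\ne\mathbf y}\phi_i(d_i(\mathbf y))},\qquad \widetilde R(\mathbf y)\equiv\sum_{\mathbf x_i\ne\mathbf y}\phi_i(d_i(\mathbf y))(\mathbf x_i-\mathbf y),\tag{4}$$

and $r(\mathbf y)\equiv\|\widetilde R(\mathbf y)\|$. Weiszfeld (1937) solves the Fermat-Weber problem by iterating $\widetilde T$ off the data set. Kuhn (1973) proved convergence provided that no iterate is a data point. To remove this proviso, one leaves a data point by a step

$$\mathbf x_k\to\mathbf x_k+\lambda\{\widetilde T(\mathbf x_k)-\mathbf x_k\}.\tag{5}$$

At a nonoptimal $\mathbf x_k$, Vardi and Zhang (2001) take $\lambda=1-\alpha_k/r(\mathbf x_k)$. Steps of this kind go back to Ostresh (1978a); see the survey of Beck and Sabach (2015). For general costs, Vardi and Zhang find $\lambda$ by a one-dimensional minimization, and for powers between 1 and 2, Lai, Wu, Fang and Chen (2024) find the step by backtracking. Under constraints, Torres (2012) also uses a separate step at the data points. These steps are designed to lower $C$, so that the iterates cannot return to $\mathbf x_k$.

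But $\widetilde T$ is already defined everywhere. What happens if we simply iterate it?

Descent is lost. With unit weights at $(0,0)$, $(3,4)$ and $(3,-4)$, the origin is not optimal, since $r=6/5>1$ there. Yet $\widetilde T$ sends it to $(3,0)$ and raises the Fermat-Weber cost from 10 to 11. The undamped formula does appear in print, for instance in Fletcher, Venkatasubramanian and Joshi (2009), but the descent proofs do not cover it, and we know of no earlier proof that it cannot cycle.

**The undamped algorithm:** We allow the coincident data point to receive any finite weight. Starting from any $\mathbf y_0\in\Omega$, let

$$\mathbf y_{n+1}=P\left(\frac{\sum_iw_i\mathbf x_i}{\sum_iw_i}\right),\qquad\begin{cases}w_i=\phi_i(d_i(\mathbf y_n)),&\text{if }\mathbf x_i\ne\mathbf y_n,\\ w_i\in[0,\infty)\text{ arbitrary},&\text{if }\mathbf x_i=\mathbf y_n.\end{cases}\tag{6}$$

The free weight may depend on $n$ in any way. The choice zero gives $\mathbf y_{n+1}=P(\widetilde T(\mathbf y_n))$. For $\Omega=\mathbb R^d$, the possible choices correspond exactly to the factors $0<\lambda\le1$ in (5).

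Under (2) and (3), and for any $m\ge3$ data points, collinear or not, every sequence (6) has the following two properties.

**No return:**

$$\text{If }\mathbf y_{n_1}=\mathbf y_{n_2}\text{ with }n_1<n_2,\text{ then }\mathbf y_{n_1}\text{ is optimal and }\mathbf y_n=\mathbf y_{n_1}\text{ for all }n\ge n_1.\tag{7}$$

**Convergence Theorem:**

$$\mathbf y_n\text{ converges to an optimal point.}\tag{8}$$

The factor $\lambda=1$ is the largest for which this is true.

**Sharpness:** For every $\lambda>1$ there is a Fermat-Weber problem with six noncollinear, equally weighted points in the plane such that

$$\text{the step (5) interchanges two nonoptimal data points.}\tag{9}$$

Thus a fixed factor $\lambda\ge0$ in (5) gives convergence for all data and all starts if and only if $0<\lambda\le1$. The condition $m\ge3$ is needed too, since for $m=2$ the map $\widetilde T$ interchanges the two data points.

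Under constraints, landing on a data point need not be a rare event. Let $\Omega$ be the nonnegative quadrant, with $\eta_i(t)=t$ and data $(0,0)$, $(1,0)$, $(2,0)$, $(-6,-8)$. As $\|\mathbf y\|\to\infty$, $\widetilde T(\mathbf y)$ tends to the centroid $(-3/4,-2)$, so every sufficiently distant start is sent to the origin. The origin is not optimal, because $C$ has derivative $-2/5$ there in the direction $(1,0)$.

## 2. Proofs of (7)–(9)

In place of the descent of $C$ we use a maximum principle for the cost of the data points that are *not* visited.

Let $S$ be a proper subset of $\{1,\dots,m\}$ with $\mathbf x_i\in\Omega$ for $i\in S$, and put

$$F(\mathbf x)\equiv\sum_{i\notin S}\eta_i(d_i(\mathbf x)).$$

This function is convex by (2) and (3). Consider a step from $\mathbf y\in\Omega$ to $\mathbf z=P(\mathbf p)$, where $\mathbf p\equiv\sum_iw_i\mathbf x_i/W$ and $W\equiv\sum_iw_i$. Assume that $\mathbf y\ne\mathbf x_i$ and $w_i=\phi_i(d_i(\mathbf y))$ for $i\notin S$, while the weights $w_i\ge0$ with $i\in S$ are arbitrary. Write

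$$V\equiv\sum_{i\notin S}w_i>0,\qquad\theta\equiv V/W,\qquad\mu_i\equiv w_i/W,$$

so that $\theta+\sum_{i\in S}\mu_i=1$. The main fact is that there is a point $\mathbf u$ with

$$\mathbf z=\theta\mathbf u+\sum_{i\in S}\mu_i\mathbf x_i,\qquad F(\mathbf u)\le F(\mathbf y)-\frac V2\|\mathbf u-\mathbf y\|^2.\tag{10}$$

Consequently, if $F(\mathbf y)\le c$ and $F(\mathbf x_i)\le c$ for all $i\in S$, then

$$F(\mathbf z)\le\theta F(\mathbf u)+\sum_{i\in S}\mu_iF(\mathbf x_i)\le c-\frac{\theta V}2\|\mathbf u-\mathbf y\|^2.\tag{11}$$

Steps formed from subsets of the data were studied by Ostresh (1978b), with the different aim of preserving the descent of $C$.

We need two more facts. For the Fermat-Weber problem with the usual weights, they are found in Beck and Sabach (2015) and Kuhn (1973) respectively. First, a step of (6) from a point $\mathbf y$ outside the data set satisfies

$$C(\mathbf z)-C(\mathbf x)\le\frac W2\left\{\|\mathbf y-\mathbf x\|^2-\|\mathbf z-\mathbf x\|^2\right\},\qquad\mathbf x\in\Omega.\tag{12}$$

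Second, a nonoptimal data point $\mathbf x_k\in\Omega$ repels. That is, there are $\delta>0$ and $q>1$ such that

$$d_k(\mathbf y)\le\delta\quad\Longrightarrow\quad\mathbf z\ne\mathbf x_k\ \text{ and }\ d_k(\mathbf z)\ge q\,d_k(\mathbf y),\tag{13}$$

whenever $w_i=\phi_i(d_i(\mathbf y))$ for $i\ne k$ and $w_k\in[0,\infty)$ satisfies $w_kd_k(\mathbf y)\le\eta_k'(d_k(\mathbf y))$. We derive (7) and (8) from these facts, and prove the facts afterwards.

**Proof of (7):** Let $Z\equiv\{\mathbf y_n:n_1\le n\le n_2\}$, and suppose that $Z$ has more than one point. Since $\mathbf y_{n_1}=\mathbf y_{n_2}$, each point of $Z$ is reached by a step from a different point of $Z$. Let $S\equiv\{i:\mathbf x_i\in Z\}$.

If $S=\{1,\dots,m\}$, the convex hull of the data lies in $\Omega$, and $P$ has no effect in (6). At least $m-1\ge2$ weights are positive in each step, so no step ends at a vertex of the hull. This is impossible, because the vertices belong to $Z$. Hence $S$ is proper, and (10) applies to each step from a point of $Z$.

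Let $c\equiv\max_ZF$ and $Z^*\equiv\{\mathbf x\in Z:F(\mathbf x)=c\}$. Choose an extreme point $\mathbf z$ of the convex hull of $Z^*$, and a step to $\mathbf z$ from some $\mathbf y\in Z$ with $\mathbf y\ne\mathbf z$. Since $F(\mathbf z)=c$, (11) forces $\mathbf u=\mathbf y$, $F(\mathbf y)=c$, and $F(\mathbf x_i)=c$ for all $i\in S$ with $\mu_i>0$. By (10), $\mathbf z$ is then a convex combination of points of $Z^*$ in which $\mathbf y\ne\mathbf z$ has the positive coefficient $\theta$. This contradicts the choice of $\mathbf z$.

Thus $Z$ is a single point $\mathbf y$, and the step from $\mathbf y$ does not move. As $\mathbf p=\mathbf y+\widetilde R(\mathbf y)/W$, this happens exactly when

$$\langle\widetilde R(\mathbf y),\mathbf x-\mathbf y\rangle\le0\qquad\text{for all }\mathbf x\in\Omega.$$

The condition does not involve the free weight, so the sequence stays at $\mathbf y$. It also says that $\mathbf y$ minimizes the convex function $\sum_{\mathbf x_i\ne\mathbf y}\eta_i(d_i(\cdot))$ over $\Omega$. The remaining term of $C$, if there is one, is minimal at $\mathbf y$ as well. Hence $\mathbf y$ is optimal.

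**Proof of (8):** By (7) we may assume that the $\mathbf y_n$ are all distinct. After discarding finitely many terms, we may assume that none is a data point. Then (12) with $\mathbf x=\mathbf y$ shows that $C(\mathbf y_n)$ decreases.

For $n\ge1$ the iterates lie in the image under $P$ of the convex hull of the data, which is compact. Let $\mathbf y_*$ be a limit point. Since $C(\mathbf y_*)\le C(\mathbf y_n)$ for all $n$, (12) with $\mathbf x=\mathbf y_*$ shows that $\|\mathbf y_n-\mathbf y_*\|$ is nonincreasing. Therefore $\mathbf y_n\to\mathbf y_*$.

If $\mathbf y_*$ is a data point, it is optimal, since otherwise these distances would eventually increase by (13). If it is not a data point, $W$ stays bounded, and letting $n\to\infty$ in (12) gives $C(\mathbf y_*)\le C(\mathbf x)$ for all $\mathbf x\in\Omega$.

**Proof of (10):** Concavity of $\eta_i(\sqrt t)$ gives the usual majorization $\eta_i(s)-\eta_i(t)\le\phi_i(t)(s^2-t^2)/2$ for $s\ge0$ and $t>0$. Put $\mathbf a\equiv\sum_{i\notin S}w_i\mathbf x_i/V$. Summing over $i\notin S$, we obtain

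$$F(\mathbf x)-F(\mathbf y)\le\frac V2\left\{\|\mathbf x-\mathbf a\|^2-\|\mathbf y-\mathbf a\|^2\right\},\qquad\mathbf x\in\mathbb R^d.\tag{14}$$

For $\mathbf x\in\Omega$ the projection satisfies $\langle\mathbf p-\mathbf z,\mathbf x-\mathbf z\rangle\le0$, or equivalently

$$\|\mathbf z-\mathbf p\|^2+\|\mathbf z-\mathbf x\|^2\le\|\mathbf x-\mathbf p\|^2.\tag{15}$$

Let $\mathbf b\equiv\sum_{i\in S}\mu_i\mathbf x_i$ and define $\mathbf u$ by $\mathbf z=\theta\mathbf u+\mathbf b$. We have $\mathbf p=\theta\mathbf a+\mathbf b$, and $\theta\mathbf y+\mathbf b\in\Omega$ by convexity. Taking $\mathbf x=\theta\mathbf y+\mathbf b$ in (15) and dividing by $\theta^2$ yields

$$\|\mathbf u-\mathbf a\|^2+\|\mathbf u-\mathbf y\|^2\le\|\mathbf y-\mathbf a\|^2.$$

Now (10) follows from (14) with $\mathbf x=\mathbf u$.

**Proof of (12):** By (14) with $S=\emptyset$, followed by (15),

$$\begin{aligned}C(\mathbf z)&\le C(\mathbf y)+\frac W2\left\{\|\mathbf x-\mathbf p\|^2-\|\mathbf y-\mathbf p\|^2-\|\mathbf z-\mathbf x\|^2\right\}\\&=C(\mathbf y)+W\langle\mathbf y-\mathbf p,\mathbf x-\mathbf y\rangle+\frac W2\left\{\|\mathbf y-\mathbf x\|^2-\|\mathbf z-\mathbf x\|^2\right\}.\end{aligned}$$

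Since $W(\mathbf y-\mathbf p)=\nabla C(\mathbf y)$ and $C$ is convex, the first two terms sum to at most $C(\mathbf x)$.

**Proof of (13):** Translate so that $\mathbf x_k=\mathbf 0$, and fix $\mathbf x\in\Omega$ with $C(\mathbf x)<C(\mathbf 0)$. Then $\mathbf p=N(\mathbf y)/W$, where $N(\mathbf y)\equiv\sum_{i\ne k}\phi_i(d_i(\mathbf y))\mathbf x_i$ is continuous near $\mathbf 0$. By convexity, the one-sided derivative of $C$ at $\mathbf 0$ in the direction $\mathbf x$ is negative. This means that

$$\langle N(\mathbf 0),\mathbf x\rangle>\eta_k'(0)\|\mathbf x\|\ge0.\tag{16}$$

Since $\mathbf 0\in\Omega$, we have $\|\mathbf p-\mathbf z\|\le\|\mathbf p\|$. Hence $\langle\mathbf p-\mathbf z,\mathbf x-\mathbf z\rangle\le0$ gives

$$\langle\mathbf p,\mathbf x\rangle\le\langle\mathbf z,\mathbf x\rangle+\langle\mathbf p-\mathbf z,\mathbf z\rangle\le\|\mathbf z\|\,(\|\mathbf x\|+\|\mathbf p\|).$$

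Multiplying by $W$, we get

$$\langle N(\mathbf y),\mathbf x\rangle\le\|\mathbf z\|D,\qquad D\equiv W\|\mathbf x\|+\|N(\mathbf y)\|.\tag{17}$$

The bound on $w_k$ implies $\limsup_{\mathbf y\to\mathbf 0}\|\mathbf y\|D\le\eta_k'(0)\|\mathbf x\|$, uniformly in the permitted $w_k$. By (16), there is therefore a $q>1$ with $\langle N(\mathbf y),\mathbf x\rangle>q\|\mathbf y\|D$ for all small $\mathbf y$, including $\mathbf y=\mathbf 0$. With (17) this gives $\|\mathbf z\|>q\|\mathbf y\|$, which proves (13).

**Proof of (9):** Put unit weights at $(\pm1,0)$, $(\pm1,h)$ and $(\pm1,-h)$, where $h>0$. By symmetry $\mathbf M=(0,0)$. Seen from $(-1,0)$, the three points on the right have total weight $A(h)\equiv1/2+2/\sqrt{4+h^2}$ in (4), and the other two have total weight $2/h$. Hence

$$\widetilde T(-1,0)=(-1,0)+\rho(h)\,(2,0),\qquad\rho(h)\equiv\frac{A(h)}{A(h)+2/h}.$$

The continuous function $\rho$ tends to 0 as $h\to0$ and to 1 as $h\to\infty$. Choose $h$ with $\rho(h)=1/\lambda$. Then (5) sends $(-1,0)$ to $(1,0)$, and by symmetry it sends $(1,0)$ back.

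## 3. Extensions

A program usually tests $d_i(\mathbf y)\le\varepsilon$ rather than $\mathbf y=\mathbf x_i$. We first show that the maximum principle tolerates this change. We then examine the role of the convexity assumption (3).

**The algorithm with a tolerance:** Let $B_i$ be the closed ball of radius $\varepsilon$ about $\mathbf x_i$. An *$\varepsilon$-sequence* is generated as in (6), except that whenever $\mathbf y_n\in B_i$, the weight $w_i$ may be any finite number with

$$w_i\ge0,\qquad w_i\,d_i(\mathbf y_n)\le\eta_i'(d_i(\mathbf y_n)).\tag{18}$$

In words, the weight of a nearby data point may be lowered arbitrarily. One choice is $w_i=\phi_i(\varepsilon)$, which gives a descent method for a smoothed cost, as in Pillutla, Kakade and Harchaoui (2022). Another is $w_i=0$, which ignores the point.

**Properties of $\varepsilon$-sequences:** Assume (2) and (3), and let the data be noncollinear. There is an $\varepsilon_0>0$, depending only on the data, the $\eta_i$ and $\Omega$, such that for $0<\varepsilon\le\varepsilon_0$ every $\varepsilon$-sequence satisfies

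$$\mathbf y_n\to\mathbf M,\qquad\text{if }\mathbf M\text{ is not a data point},\tag{19}$$

$$\mathbf y_n\in B_k\text{ for infinitely many }n,\qquad\text{if }\mathbf M=\mathbf x_k.\tag{20}$$

*Remark.* In general (20) cannot be improved to convergence. Suppose that $\Omega=\mathbb R^d$, $\mathbf M=\mathbf x_k$, $r(\mathbf x_k)>0$, and nearby points are ignored. For small $\varepsilon$, each visit to $B_k$ is followed by a jump to a point close to $\widetilde T(\mathbf x_k)\ne\mathbf x_k$, so the sequence does not converge. It suffices, however, to test $\mathbf x_k$ for optimality on entering $B_k$, and to stop if it passes. Without constraints the test is $r(\mathbf x_k)\le\eta_k'(0)$. With a small tolerance, then, the optimality test of the modified algorithm is needed, but its step length is not. Our proof gives no explicit value of $\varepsilon_0$.

**Proof of (19) and (20):** Choose $\delta$ and $q$ so that (13) holds at all nonoptimal data points in $\Omega$, with $2\delta<\min_{i\ne j}\|\mathbf x_i-\mathbf x_j\|$. Take $\varepsilon\le\delta$ so small that $B_i$ misses $\Omega$ whenever $\mathbf x_i\notin\Omega$. The balls are then disjoint, and (13) applies to $\varepsilon$-sequences by (18).

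Call a finite stretch of an $\varepsilon$-sequence a *loop* if it starts in some $B_j$, leaves $B_j$, ends in $B_j$, and does not meet the ball about an optimal data point. We claim that there are no loops when $\varepsilon$ is small enough.

Grant the claim, and consider an $\varepsilon$-sequence that never meets the ball about an optimal data point. By (13) it leaves every ball that it enters, and by the claim it does not come back. Its tail therefore avoids all the balls, and converges to $\mathbf M$ by (8). This proves (19). If (20) failed, the same argument would apply to a tail avoiding $B_k$ and would give $\mathbf y_n\to\mathbf x_k$, a contradiction.

To prove the claim, suppose that there are loops for a sequence of values $\varepsilon\to0$. We pass to subsequences as needed. We may assume that the set $S$ of indices of the balls met by the loop is fixed. The points $\mathbf x_i$ with $i\in S$ lie in $\Omega$ and are not optimal. If $S=\{1,\dots,m\}$, let $\mathbf x_k$ be a vertex of the convex hull of the data. Otherwise define $F$ as in Sect. 2, and choose $k\in S$ with

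$$F(\mathbf x_k)=c\equiv\max_{i\in S}F(\mathbf x_i).$$

Each loop contains a step from some $\mathbf y\notin B_k$ to some $\mathbf z\in B_k$. By (13), $d_k(\mathbf y)>\delta$. The loops lie in a fixed bounded set, so we may assume that $\mathbf y\to\bar{\mathbf y}\in\Omega$ with $\bar{\mathbf y}\ne\mathbf x_k$, while $\mathbf z\to\mathbf x_k$.

Consider the weights in this step. If $\mathbf x_i\ne\bar{\mathbf y}$, then $w_i\to\phi_i(d_i(\bar{\mathbf y}))>0$. If $\mathbf x_i=\bar{\mathbf y}$, then $w_i$ stays bounded, because $w_i\to\infty$ would give $\mathbf z\to P(\bar{\mathbf y})=\bar{\mathbf y}$. So we may assume that all weights have finite limits $\bar w_i$, and

$$\bar w_i>0\quad\text{unless }\mathbf x_i=\bar{\mathbf y}.\tag{21}$$

If $S=\{1,\dots,m\}$, the projection has no effect. In the limit, the vertex $\mathbf x_k$ is an average of the data with at least two positive weights, which is impossible.

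So $S$ is proper. Throughout the loop the weights with $i\notin S$ are unaltered, so (11) applies to each of its steps. The loop starts where $F\le c+o(1)$, and by (11) this bound persists. Hence $F(\bar{\mathbf y})\le c$.

For $i\notin S$ we have $\bar w_i>0$, since $\phi_i$ is positive and nonincreasing. Thus $V$, $\theta$, $\mu_i$ and $\mathbf u$ in (10) all converge, and the limits of $V$ and $\theta$ are positive. Relation (10) passes to the limit, with $\bar{\mathbf y}$ and $\mathbf x_k$ in place of $\mathbf y$ and $\mathbf z$. Since $F(\mathbf x_k)=c$, (11) shows that the limit of $\mathbf u$ is $\bar{\mathbf y}$, and that

$$\mathbf x_k=\bar\theta\bar{\mathbf y}+\sum_{i\in S}\bar\mu_i\mathbf x_i,\qquad F(\mathbf x_k)=\bar\theta F(\bar{\mathbf y})+\sum_{i\in S}\bar\mu_iF(\mathbf x_i).\tag{22}$$

By (21), every point of $E\equiv\{\bar{\mathbf y}\}\cup\{\mathbf x_i:i\in S\}$ has a positive total coefficient in (22). Equality in Jensen's inequality for $F$ implies equality for each summand $\eta_l(d_l(\cdot))$, $l\notin S$. As $\eta_l$ is convex and strictly increasing, equality holds for $d_l$ itself. By the equality case of the triangle inequality, $E$ lies on a ray from $\mathbf x_l$.

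Now $E$ contains the distinct points $\bar{\mathbf y}$ and $\mathbf x_k$. The line through them therefore contains $E$ and every $\mathbf x_l$ with $l\notin S$. The data are then collinear, and this contradiction proves the claim.

**Nonconvex costs:** Let $\Omega=\mathbb R^d$ and $m\ge3$, and assume only (2). The damped algorithm still never increases $C$ (Vardi and Zhang 2001, (30)). For the undamped algorithm the answer depends on the dimension of the data:

$$\text{For collinear data, no sequence (6) returns to a point that it has left.}\tag{23}$$

$$\text{For suitable costs and four points in the plane, }\widetilde T\text{ has a cycle of length four.}\tag{24}$$

In particular, (3) cannot be omitted from (7) or (8).

**Proof of (23):** Suppose that the sequence returns, and define $Z$ as in the proof of (7). Its points are averages of the data, so they lie on the data line, which we identify with $\mathbb R$. For each point of $Z$, choose a step from it to a different point of $Z$. The leftmost point moves right and the rightmost moves left. Hence there are neighbors $s<t$ in $Z$ such that $s$ moves to a point $\ge t$, and $t$ moves to a point $\le s$.

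Let $S$ index the data points among $s$ and $t$. It is proper because $m\ge3$. The step from $s$ ends at $\theta a+\sum_{i\in S}\mu_ix_i\ge t$, with $a$ as in (14). Since $\theta>0$ and $x_i\le t$ for $i\in S$, we have $a\ge t$. Then (14), which uses only (2), gives $F(t)<F(s)$. In the same way the step from $t$ gives $F(s)<F(t)$, a contradiction.

**Proof of (24):** Take $\mathbf x_1=(400,0)$, $\mathbf x_2=(-200,400)$, $\mathbf x_3=(-200,-400)$ and $\mathbf x_4=(0,0)$. The table lists $d_i^2(\mathbf y)$ at four points $\mathbf y$, followed in brackets by the value that we assign to $\phi_i(d_i(\mathbf y))$.

| $\mathbf y$ | $i=1$ | $i=2$ | $i=3$ | $i=4$ | $\widetilde T(\mathbf y)$ |
|---|---|---|---|---|---|
| $(0,0)$ | 160000 [4] | 200000 [3] | 200000 [3] | omitted | $(40,0)$ |
| $(40,0)$ | 129600 [4] | 217600 [3] | 217600 [1] | 1600 [72] | $(10,10)$ |
| $(10,10)$ | 152200 [4] | 196200 [7] | 212200 [3] | 200 [386] | $(-1,4)$ |
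| $(-1,4)$ | 160817 [3] | 196417 [3] | 202817 [3] | 17 [386] | $(0,0)$ |

For each $i$ the assigned values are nonincreasing in the distance. They therefore extend to a continuous, positive, nonincreasing function $\phi_i$ on $[0,\infty)$, and $\eta_i(t)\equiv\int_0^ts\,\phi_i(s)\,ds$ satisfies (2). Substitution in (4) gives the last column, which is the required cycle.
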